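# A Polynomial-Time Approximation Scheme for Online Stochastic Multi-Knapsack Reservations

Claude

*Autonomous unpublished manuscript*

## Abstract

In an online multi-knapsack reservation problem, each request must be rejected or placed irrevocably in a bin when it arrives. This paper shows that, for every fixed ε > 0, a policy earning a fraction 1 − ε of the optimal online profit can be computed in polynomial time. Arrivals are assumed independent, with explicitly given finite distributions that may vary over time. Sizes and rewards do not depend on the bin, and there are no cancellations. The number of bins, their capacities, and the request sizes are arbitrary, and no extra capacity is used. The result covers hard capacities, linear overbooking penalties, and requests that offer several size–reward options. In contrast, when capacities are released over time by cancellations, even the offline problem has no approximation scheme unless P = NP.

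## 1 Introduction

Benoist et al. [4] and Van Hentenryck, Bent, Mercier, and Vergados [15] studied reservation systems in which an accepted request is committed at once to a specific bin. The algorithms of [15] solve sampled offline problems, and in experiments they come close to the offline optimum. This cannot happen on all instances, since one bin and two requests already separate the online and offline optima by a factor approaching two. The underlying question is how much of the loss is due to limited computation. Can an efficient policy always come close to the *best online policy*?

Earlier work gives partial answers.

- Chekuri and Khanna [5] gave a polynomial-time approximation scheme (PTAS) for the offline problem, which is the case of deterministic arrivals.
- Li and Yuan [10, Theorem 1.8] gave a PTAS for the online problem with one bin, whose capacity they enlarge by a factor 1 + ε.
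- Jiang, Ma, and Zhang [8] obtain about 0.319 of a linear-programming bound for arbitrary sizes. Ratios near one are known when all requests are small compared to the bins [1].
- Vera and Banerjee [16] bound the additive loss for fixed sets of request types and resources. Mercier and Van Hentenryck [11] bound the loss of sampling algorithms by an instance-dependent gap.

There is also reason to expect a negative answer. If rewards depend on the bin, approximating the best online policy within some constant is PSPACE-hard, even with unit sizes and capacities [13]. APX-hardness persists for identically distributed arrivals [14].

This paper gives a PTAS for the multi-knapsack problem with independent, explicitly given arrivals, with or without overbooking. The difficulty is that the state has one residual capacity per bin, and an arbitrarily small rounding error may exclude a valuable request. Offline schemes absorb such errors by moving each request to the place of a larger one. Online, that larger request may not have arrived yet.

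The key idea is to replace the system by a Markov decision process with polynomially many states. A constant number of large bins remember their largest requests. The other bins form logarithmically many segments, each described by a constant number of randomized counters. Only a constant number of segments need to adapt their rounding to the history.

Several tools are borrowed. The treatment of the bins uses shifting and linear grouping [5, 7], the counters are in the spirit of Morris [12], and Lemma 7 is a standard random-scale argument related to Drucker's [6]. Anari et al. [2] combined exact dynamic programming with concentration for laminar selection problems.

Section 2 states the problem and the main theorem. Section 3 decomposes the bins, Section 4 presents the algorithm, and Section 5 proves that it is nearly optimal. Section 6 discusses cancellations.

## 2 The Reservation Problem

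### 2.1 The Online Problem

There are $n$ bins of capacities $C_1\ge\dots\ge C_n>0$ and $h$ periods. At most one request arrives in period $t$, and it is $r\in R_t$ with probability $p_r>0$. The sets $R_t$ are finite and disjoint, and the periods are independent. All data are rational and listed in an input of length $N$.

**Hard Capacities.** Each request has a finite *menu* of options. An option $o$ of $r$ has a size $c_o\ge0$, a reward $w_o>0$, and a *mass* $p_o=p_r$. A policy either rejects the arriving request or chooses one option and one bin with enough room. Menus with one option give the problem of [15].

**Overbooking.** Each request has one size $c_r$ and one reward $w_r$. Bins may be overfilled at a cost $\alpha>0$ per unit of excess.

In both cases, OPT denotes the largest expected profit of an online policy.

**Theorem 1.** *For every fixed $\varepsilon>0$ and for both problems, a deterministic polynomial-time algorithm estimates OPT within a factor $1\pm\varepsilon$ and constructs a randomized online policy of expected profit at least $(1-\varepsilon)\mathrm{OPT}$. Each decision of the policy takes polynomial time.*

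By rescaling $\varepsilon$, it suffices to prove the theorem with a fixed multiple of $\varepsilon$ in its place. We assume that $\kappa=1/\varepsilon\ge10$ is an integer.

### 2.2 Simplifications

**Removing Overbooking.** Give request $r$ the options $(s,\,w_r-\alpha(c_r-s))$ for $0\le s\le c_r$. A policy for these menus with hard capacities earns at least as much when run with overbooking, because the excess of a bin is at most the sum of its terms $c_r-s$. Conversely, an overbooking policy is imitated by taking for $s$ the part of the request that fits and skipping nonpositive rewards. The two optima are thus equal.

To make the menus finite, let $w^*=\max_r p_r(w_r-\alpha(c_r-C_1)^+)\le\mathrm{OPT}$. If $w^*\le0$, rejecting everything is optimal. Otherwise, for each $x=(\varepsilon w^*/h)(1+\varepsilon)^i\le w_r$ with $i\ge0$, keep the smallest option of reward at least $x$. This loses at most $2\varepsilon\,\mathrm{OPT}$. From now on capacities are hard.

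**Normalizing the Menus.** Discard the options larger than $C_1$. If a menu has options of size zero, their best reward can always be collected, so subtract it from the menu and discard nonpositive rewards. Round the rewards down to powers of $1+\varepsilon$ and remove dominated options. This loses a fraction at most $\varepsilon$, and OPT now refers to the normalized instance. Within a menu, sizes and rewards increase strictly together, and

$$\sum_{o\text{ in the menu},\ w_o\le x}w_o\le2\kappa x\qquad(x\ge0).\tag{1}$$

**Constants.** Let $\gamma=16^{-\kappa}/32$, $D=\gamma^{-2}$, and $Q=2\gamma^{-4}$. A small rational $\delta\in(0,1)$ is fixed at the end as a function of $\varepsilon$. The notation $O(\cdot)$ hides factors that depend on $\varepsilon$ but not on $\delta$. A *constant* may depend on both.

The last constant chosen is $k$, a multiple of $\kappa$. No other named constant and no hidden factor depends on it, so we may take $k$ as large as needed.

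## 3 Decomposing the Bins

### 3.1 The Head and the Segments

If $n\le k$, all bins form the *head* and there are no segments. Otherwise, fix an offset $u\in\{1,\dots,\kappa\}$. The bins $j\le k$ with $j\equiv u\pmod\kappa$ form *buffer* 0, and the other bins $j\le k$ form the head.

Put $Y_0=\varepsilon kC_k/14$, so that $C_k/Y_0\to0$ as $k$ grows. The *level* of a bin $j>k$ is

$$\big\lfloor\log_{16}\big(1+(C_{k+1}+\dots+C_j)/Y_0\big)\big\rfloor .$$

For $g\ge1$, buffer $g$ consists of the bins of level $u+(g-1)\kappa$, and $Y_g=16^{u+(g-1)\kappa}Y_0$. *Body* $g$ consists of the bins $j>k$ that come after buffer $g$ and before buffer $g+1$. Buffer $g$ and body $g$ form *segment* $g$. A last buffer with an empty body is left unused.

Let $V_g=16^\kappa Y_g$, so that $\gamma V_g=Y_g/32$. Body $g$ has total capacity at most $V_g$, and all earlier bodies together have capacity at most $Y_g$. Since $Y_{g+1}\ge16Y_g$, there are at most $2+\log_{16}(1+n)$ segments.

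Let $a_0=C_k$, and let $a_g$ be the smallest capacity in buffer $g\ge1$. An option has *class* $g$ if $a_{g+1}<c_o\le a_g$, where $a_{g+1}=0$ for the last segment. Such an option fits in no later body.

Segment $g$ is *near* if $V_g\le\delta^2C_1/2$, *far* if $Y_g\ge kC_1$, and *middle* otherwise. The number of middle segments is bounded by a constant. The head and the near and middle segments form the *core*.

**Lemma 1.** *Buffer $g$ can accommodate online any sequence of objects of size at most $a_g$ and total size at most $7Y_g$.*

*Proof.* The buffer has capacity at least $14Y_g$. This holds by definition for $g=0$, and a complete level has capacity at least $15Y_g-C_k$. Fill the bins one at a time, closing a bin when the next object does not fit. The contents of a closed bin plus the object that closed it exceed its capacity. Each object closes at most one bin, so closing all bins requires a total size above $7Y_g$. ∎

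### 3.2 Blocks

A bin may be cut into *pieces* that are used as separate bins. A *block* $(M,C)$ is a collection of $M$ pieces of capacity $C$. The number $M$ is stored in binary, and pieces are listed only when used.

**Lemma 2.** *In polynomial time, one can cut from body $g$ at most $Q$ blocks, each with $MC\ge\gamma V_g/Q$, with the following property. The bins of the body, viewed as objects, can be packed into the pieces, except for bins of total capacity at most $9\gamma V_g$.*

*Proof.* Write $V=V_g$. A *scale* is the set of bins with capacities in an interval $(2^i,2^{i+1}]$. It is *heavy* if its total capacity is at least $\gamma^3V$, and *light* otherwise.

Sort a heavy scale of $m$ bins by decreasing capacity and split it into runs of $\lceil\gamma m\rceil$ bins. Trim each run to its smallest capacity to obtain a block. Each run but the first fits in the previous block. Over all heavy scales, this creates at most $\gamma^{-4}$ blocks and leaves out at most $2\gamma V+\gamma^{-3}C_k\le3\gamma V$.

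Scan the light scales in decreasing order and gather them into bundles, closing a bundle when its capacity reaches $\gamma V$. At most $1/\gamma$ bundles are closed, and every bundle has capacity at most $(\gamma+\gamma^3)V$. If $b$ is the smallest capacity in a closed bundle, cut its bins into pieces of capacity $\gamma b$. They form a block of total capacity at least $(1-\gamma)\gamma V$.

In the next bundle, the bins larger than $\gamma^2b$ occupy at most $2\log_2(1/\gamma)+1\le1/\gamma$ scales, and so have total capacity at most $\gamma^2V$. Pack the other bins greedily into the block. If one of them does not fit, at least $(1-\gamma)^2\gamma V$ has been packed. In either case, at most $3\gamma^2V$ of this bundle is left out. Including the first bundle, the light scales lose at most $5\gamma V$.

Finally, discard the blocks with $MC<\gamma V/Q$ and their contents, which loses at most $\gamma V$. ∎

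Since $C\le C_k$, the number $M$ in every block can be made as large as needed by increasing $k$.

### 3.3 The Value of a Segment

For a set $S$ of options, consider the fractional knapsack

$$\varphi(S,V)=\max\Big\{\sum_{o\in S}w_ox_o:\ 0\le x_o\le p_o,\ \sum_{o\in S}c_ox_o\le V\Big\},$$

and let $v_g=\varphi(\text{class }g,V_g)$. All bad events are handled with the following consequence of this definition.

> **(∗)** If a random set of class-$g$ options contains each $o$ with probability at most $\theta p_o$ and has expected size at most $\theta V_g$, then its expected reward is at most $\theta v_g$.

**Lemma 3.** *We have $\sum_gv_g=O(\mathrm{OPT})$ and $\varphi(\{o:c_o\le C_1/2\},C_1)=O(\mathrm{OPT})$.*

*Proof.* Take an optimal vector $x$ for each class. When an option $o$ of class $g$ arrives, mark it with probability $Y_gx_o/(4V_gp_o)$. Call it *live* if it is marked and the class-$g$ options marked in earlier periods have total size at most $Y_g/2$. By Markov's inequality and independence, a marked option is live with probability at least $1/2$.

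Serve each request with its best live option, in the buffer of that option's class. This is feasible by Lemma 1. By (1), it earns at least $\sum_gv_g/(16\kappa\cdot16^\kappa)$. For the second bound, argue in the same way with bin 1, the probabilities $x_o/(4p_o)$, and the threshold $C_1/2$. ∎

## 4 The Compressed Model

### 4.1 The Head Bins

The state of a head bin consists of the multiset $S$ of its $\kappa^2$ largest sizes and an upper bound $z$ on the sum of the others, initially zero. A new size is added to $S$. If $S$ then has more than $\kappa^2$ elements, its smallest element is removed and added to $z$, and $z$ is rounded up to a multiple of $(\min S)/h$. The insertion is allowed only if, afterwards, $z+\sum S$ is at most the capacity.

Once $S$ is full, $\min S$ never decreases, so the accumulated rounding error is at most $\min S$. Hence $z\le(h+1)\min S$, and the bin has polynomially many states.

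**Lemma 4.** *Suppose that a set of options fitting in a head bin is presented online, and each option is discarded with probability $\varepsilon$, independently of everything else. Then each option is inserted with probability at least $1-2\varepsilon$.*

*Proof.* Condition on the set. If it has at most $\kappa^2$ elements, nothing is rounded. Otherwise, one of its $\kappa^2$ largest elements is discarded, except with probability $(1-\varepsilon)^{\kappa^2}\le\varepsilon$. That element has size at least $\min S$ whenever $S$ is full. It thus pays for the rounding error, and all insertions are allowed. ∎

### 4.2 Layouts

Fix a block $(M,C)$ of segment $g$ and consider the class-$g$ options of size at most $C$. An option is *small* if $c_o\le\gamma^2C$ and *big* otherwise. The constants $T$ and $P$ below are specified in Section 5.2.

A *layout* is a rooted tree with at most $T$ non-root nodes. Each such node is either a *slot* of some size or a *tray* of size $\gamma C$. The sizes on any path from the root sum to at most $C$. Options are *charged* to nodes, which increases their *loads*:

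- An option may be charged to a slot at least as large as itself. This adds $C$ to the load.
- A small option may be charged to a tray. This adds $c_o/(\gamma(1-\gamma))\le C$ to the load.

The *width* of a nonnegative vector indexed by the non-root nodes is its largest sum over an antichain. Width is monotone, subadditive, and convex. The interest of layouts is that the order of the charges does not matter.

**Lemma 5.** *Options charged online to a growing layout can be placed online in at most $\mathrm{width}(\ell)/C+T$ pieces, where $\ell$ is the vector of loads.*

*Proof.* Each piece sits at a node and reserves a compartment for every node on its path. Unused pieces sit at the root. A slot compartment takes one option, and the compartments of a tray are filled one at a time. Let $b_q$ be the number of compartments reserved for $q$, and let $e_q$ be the number in use. A closed tray compartment contains more than $(1-\gamma)\gamma C$, so $e_q\le\ell_q/C+1$ for all $q$.

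When $q$ needs a compartment and none is free, move a piece down to $q$ from the deepest proper ancestor at which a piece sits. This preserves, for every non-root node, the invariant

$$b_q=\max\Big(e_q,\sum_{q'\text{ child of }q}b_{q'}\Big).$$

Indeed, at $q$ we had $b_q=e_q$, and both increase by one. At an intermediate node no piece was sitting, so $b$ equalled the sum, and both increase by one. At the starting node the sum was below $b$, so the maximum is unchanged. Using a free compartment or adding a node also preserves the invariant.

The invariant is the recursion for the heaviest antichain. Hence exactly $\mathrm{width}(e)$ pieces are used. ∎

**Groups.** A big option is *cheap* if $w_o<\delta v_g/M$ and *precious* if $w_o>32v_g/(\gamma M)$. The precious options have total mass at most $\gamma M/32$, since otherwise they would give a fractional solution of value above $v_g$. The other big options are partitioned into *groups* of equal reward. Their number is at most a constant $J$, and a group contains at most one option of each request.

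For a group $\Gamma$ and a time $\tau$, sort the options of $\Gamma$ from periods after $\tau$ by increasing size. The *rank* of an option is the total mass up to and including it. Let $s_{\Gamma,\tau}(x)$ be the largest size of an option of rank at most $x$, or zero if there is none. Put $H=M/\delta^2$.

**Allowed Slots.** In a middle segment, a slot may have size $0$, size $C$, or the size of any option. In a near or far segment, its size must be $C$ or $s_{\Gamma,0}(jH/P)$ for a group $\Gamma$ and $j\in\{0,\dots,P\}$. In the second case there are only constantly many layouts.

### 4.3 Counters

The *accounts* of a segment are its buffer and the non-root nodes of its layouts. There are at most $A=QT+1$ of them. Charging a class-$g$ option to buffer $g$ adds its size to the load. Define

$$\zeta_g=\frac{\gamma^2V_g}{8QT},\qquad U_g=\frac{\delta\zeta_g^2}{3A^2V_g}.$$

Then $\zeta_g\le Y_g/8$, and $T\zeta_g\le\gamma MC/8$ for every block. The ratio $V_g/U_g$ is a constant. For $k$ large, every increment of a load is at most $C_k\le U_g$.

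The model stores only an *estimate* of each load. When the load increases by $x$, the estimate increases by $U_g$ with probability $x/U_g$. Segment $g$ is *open* as long as

$$\text{the buffer estimate is at most }6Y_g\quad\text{and}\quad\mathrm{width}(\text{estimates})\le(1+\gamma/2)MC\ \text{ in each block}.\tag{2}$$

Only open segments may be charged, so no estimate exceeds $3V_g$. The segment *drifts* when an estimate first differs from its load by more than $\zeta_g$.

**Lemma 6.** *Under any policy, a segment drifts with probability at most $\delta/A$, even conditionally on all arrivals and on the private random choices of the policy.*

*Proof.* Number the accounts in order of creation. For each account, the estimate minus the load is a martingale, so the expected final load is at most $3V_g$. An increment $x$ contributes at most $xU_g$ to the variance, which is therefore at most $3U_gV_g$. The maximal inequality and a union bound give $3AU_gV_g/\zeta_g^2=\delta/A$. ∎

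### 4.4 The Algorithm

A state of the *compressed model* consists of the states of the head bins, the layouts, and the estimates. A request may be rejected. Alternatively, one of its options may be inserted in a head bin, or charged to an account of the segment of its class if that segment is open. Nodes may be added to a layout just before it is charged.

Each head bin and each middle segment has polynomially many states, and there are constantly many of them. Each of the logarithmically many other segments has constantly many states. The model thus has polynomially many states and actions, and backward induction solves it exactly in polynomial time. Figure 1 gives the algorithm.

```
ONLINERESERVATION
1  solve the compressed model for every offset u;
2  keep the offset of largest value Z and its optimal policy π;
3  for t ← 1 … h do
4     obtain the decision of π on the request of period t;
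5     if π uses a head bin then place the option in that bin;
6     if π charges a segment that has not yet drifted then
7        place the option by Lemma 1 (buffer) or Lemma 5 (layout);
8     update the compressed state and the loads as decided by π;
```

Figure 1: The Approximation Scheme. A block that runs out of pieces takes further pieces from its buffer.

**Proposition 1.** *The algorithm respects all capacities and earns at least $Z-O(\delta)\mathrm{OPT}$ in expectation.*

*Proof.* Just before line 7, the segment is open and has not drifted. By Lemma 5, after the placement each block uses at most

$$(1+\gamma/2+\gamma/8)M+1+T\le(1+\gamma)M$$

pieces. The additional pieces have size at most $a_g$ and total size at most $\gamma V_g$. The buffer thus receives at most $6Y_g+\zeta_g+C_k+\gamma V_g\le7Y_g$, and Lemma 1 applies.

Only the options charged after a drift are lost. A drift before period $t$ is independent of the arrival in period $t$, so $o$ is lost with probability at most $\delta p_o$. Conditionally on the history up to a drift, each account receives a further expected load of at most $3V_g$, because its estimate is bounded. The lost options therefore have expected size at most $3\delta V_g$. Apply (∗) and Lemma 3. ∎

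## 5 The Quality of the Compressed Model

This section proves that $Z$ is close to OPT. It transforms an optimal policy into an *ideal allocation*, bounds the loads and the reward of that allocation, and then imitates it in the compressed model. None of these steps has to be efficient.

### 5.1 The Reference Allocation

Simulate a deterministic optimal policy and drop the options that it places outside the head and the bodies. Each bin is affected for at most one offset. Fix an offset for which at most $\varepsilon\,\mathrm{OPT}$ is lost.

Redirect a class-$g$ option to buffer $g$ in three cases:

- it was placed in an earlier body;
- it was placed in a bin of body $g$ left out by Lemma 2;
- it was placed in the head and $g$ is far.

These options have total size at most $2Y_g+9\gamma V_g$. Every other option placed in a body goes to the piece containing its bin. The result is the *reference*. It is an online allocation, and segment $g$ receives only options of class $g$, of total size at most $V_g+2Y_g$.

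### 5.2 The Ideal Allocation

The key idea is to round a size *down* when recording it in the history of a piece, and *up* when choosing its slot. At a random precision, the two roundings produce nearly the same counts. Options that are too large for this treatment are exchanged for smaller ones of equal reward.

**Parameters.** Let $T_0=1$ and, for $d=1,\dots,D$, let

$$m_d=32DJT_{d-1}/\gamma,\quad\rho_d=JT_{d-1}+m_d,\quad P_d=\beta_d^{\beta_d^2},\quad T_d=T_{d-1}+\rho_d(P_d+1),$$

where $\beta_d$ is the least power of two that is at least $64D\rho_d/(\gamma\delta^3)$. Let $T=1+T_1+\dots+T_D$ and $P=\max_dP_d$. Draw independent uniform integers $\lambda_d\in\{1,\dots,\beta_d^2\}$ and put $W_d=\beta_d^{\lambda_d}$. Each $W_d$ divides $P$.

**Rounds.** The layout of a block is built as follows. The root has a *spare* child, a slot of size $C$ that remains a leaf. Every other node $q$ of depth $d-1<D$, including the root, receives a tray child when it is created. It also starts one *round* of depth $d$ for each group.

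Consider a round for $(q,\Gamma)$ that starts after period $\tau$, and write $W=W_d$. The round uses the ranks at time $\tau$. An option is *low* if its rank is at most $H$, and *high* otherwise. For $1\le j\le W$, *cell* $j$ contains the options of rank in $((j-1)H/W,\,jH/W]$. The round gives $q$ new slot children $q_0,\dots,q_W$, where $q_j$ has size $s_{\Gamma,\tau}(jH/W)$. Any slot or tray that would make its path exceed $C$ is omitted.

In near and far segments, all rounds start at time 0 and never end. In a middle segment, a round ends once it has handled $\Delta_d=\lceil M/m_d\rceil\le2M/m_d$ high options. A new round for $(q,\Gamma)$ then starts after that period.

**Tentative Charges.** Options that the reference sends to the head or to a buffer tentatively go there. Each piece has a token, initially at the root, and $n_q$ counts the tokens that have entered $q$. Suppose that the reference puts $o$ in a piece whose token is at $q$.

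1. If $o$ is cheap, it is dropped. If it is precious, it is charged to the spare.
2. If $o$ belongs to a group $\Gamma$, the current round for $(q,\Gamma)$ handles it. If $o$ is in cell $j$, the token moves to $q_{j-1}$, and $o$ is charged to $q_j$, or to the spare if $q_j$ was omitted. If $o$ is high, the token moves to $q_W$ and $o$ is dropped.
3. If $o$ is small, the token moves to the tray child in case the small options of the piece reach a new multiple of $\gamma C$ in total size. Then $o$ is charged to any tray $q'$ of the layout whose load stays at most $Cn_{q'}$, or to the buffer if there is none.

Each move corresponds to its own part of the contents of the piece. That part has size at least $\gamma^2C$ and is at least as large as the new node. A token therefore makes at most $D$ moves and never needs an omitted node.

Each token enters depth $d$ at most once, so at most $m_d$ rounds of depth $d$ end. By induction, there are at most $\rho_d$ rounds and $T_d$ nodes of depth $d$, besides the spare. The layout is thus allowed in the compressed model.

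**Substitutes.** Each round whose child $q_W$ exists places an *order* for low options. The order is for no option in a near segment and for $\Delta_d$ options in a middle segment. In a far segment, it is for as many options as the round will handle high ones, which uses knowledge of the future. An order stays active until it is full, even if its round ends.

Let $w'_r$ be the reward that the reference obtains from an arriving request $r$, possibly zero. Consider the options $o$ of $r$ that are low for a round with an active order and satisfy $\delta w_o\ge w'_r$. If there are any, the one of largest reward becomes a *substitute*. It is charged to the node $q_W$ of such a round, with ties broken by a fixed rule, and any tentative use of $r$ is revoked. Rules 1–3 ignore these revocations. This completes the ideal allocation.

**Three Properties.** The rounds of a middle block that never end order at most

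$$\sum_dJT_{d-1}\Delta_d\le\gamma M/16\tag{3}$$

options. Every other substitute can be paired with a distinct dropped high option, which has the same reward and at least the same size. We use the following properties.

**(a)** Segment $g$ serves a total size of at most $2V_g$. Its substitutes have total reward $O(v_g)$, since a block has at most $2DM$ of them and none is precious.

**(b)** For every far $g$, the core serves a total size of at most $3Y_g$. The reference options of the core come from the head and from bodies before $g$, which contribute at most $Y_g$ each. The orders in (3) add less than $Y_g$.

**(c)** The decisions in the core are made online. The core serves no option of a far class, and within a menu these options have the smallest rewards. A far order thus never takes a request from the core or from a middle order.

### 5.3 The Loads

**Lemma 7.** *Let $\psi:\{1,\dots,P'\}\to[0,y]$, where $P'=\beta^{\beta^2}$. Draw $\lambda$ uniformly from $\{1,\dots,\beta^2\}$ and split the domain into $W=\beta^\lambda$ equal intervals. Let $f_j$ be the sum of $\psi$ on interval $j$, and let $f_{W+1}=0$. Then*

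$$\mathbf E\sum_{j=1}^W(f_j-f_{j+1})^+\le2yP'/\beta .$$

*Proof.* Let $\psi_\lambda$ be the function obtained by averaging $\psi$ on each of the $\beta^\lambda$ intervals. The differences $\psi_\lambda-\psi_{\lambda-1}$ are orthogonal, and their squared norms sum to at most $y^2P'$. By Cauchy–Schwarz, $\mathbf E\|\psi_\lambda-\psi_{\lambda-1}\|_1\le yP'/\beta$.

Suppose that intervals $j$ and $j+1$ lie in the same interval of level $\lambda-1$, and let $\bar f$ be the mean of its $\beta$ sums. Then $(f_j-f_{j+1})^+\le(f_j-\bar f)^++(\bar f-f_{j+1})^+$. These terms total at most $\|\psi_\lambda-\psi_{\lambda-1}\|_1$. The other $W/\beta$ terms are each at most $yP'/W$. ∎

**Lemma 8.** *The ideal load of buffer $g$ is at most $5Y_g/2$. Moreover, there is an event $F_g$ of probability $O(\delta)$, both unconditionally and given the arrival of any one request, outside which the following hold in every block of the segment.*

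1. *The loads have width at most $(1+\gamma/4)MC$.*
2. *For every round that handles a high option, at least $H/2$ of its low options arrive.*

*Proof.* **The buffer.** Consider the last time that rule 3 sends an option of a given block to the buffer. At that time, let $X=\gamma C\sum_qn_q\le MC$, where the sum is over the trays. The small options seen so far have total size at most $X+\gamma MC$. No tray has room, so each tray $q$ has tentatively received a size of at least $(1-2\gamma)\gamma Cn_q$. The block thus sends at most $2\gamma X+\gamma MC\le3\gamma MC$ to the buffer. The load of the buffer is at most $2Y_g+12\gamma V_g\le5Y_g/2$.

**The arrivals.** In a round of depth $d$, define *fine cells* like cells, with $P_d$ in place of $W_d$. Call the round *smooth* if at most $2H/P_d$ options arrive from each fine cell. Call a block *regular* if all its rounds are smooth, statement 2 holds, and at most $\gamma M/16$ requests with a precious option arrive.

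A fine cell has mass at most $H/P_d+1$. If a round has a high option, its low options have mass between $H-1$ and $H$. Given the $\lambda_d$, there are constantly many rounds and they start at stopping times. Given also the history at the start of a round, each of its counts is a sum of independent Bernoulli variables. So is the count of requests with a precious option.

By Chebyshev's inequality, a block is regular with probability at least $1-\delta$ when $M$ is large. Conditioning on one arrival preserves independence and changes each mean by at most one, so the same bound applies.

**The width.** A token enters at most one node of an antichain. Hence

$$\mathrm{width}(\ell)/C\le M+\sum_q(\ell_q/C-n_q)^+ .$$

Suppose that a round handles $f_j$ options from cell $j$, and put $f_{W+1}=0$. For $1\le j<W$, node $q_j$ receives at most $f_j$ charges and exactly $f_{j+1}$ tokens. Node $q_W$ receives at most $f_W$ charges besides its substitutes, and one token per high option. If $q_j$ is omitted, then $f_{j+1}=0$ and its charges go to the spare.

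Let $\Phi$ be the sum of $\sum_j(f_j-f_{j+1})^+$ over the smooth rounds. In a regular block, the precious options and the orders in (3) contribute at most $\gamma M/16$ each, and the trays contribute nothing. Therefore

$$\mathrm{width}(\ell)/C\le M+\gamma M/8+\Phi .$$

Fix the arrivals and $\lambda_1,\dots,\lambda_{d-1}$. This determines the rounds of depth $d$, the options that they handle, and which of them are smooth. Apply Lemma 7 to the numbers of options that a smooth round handles from its fine cells, with $y=2H/P_d$. The expected contribution of the round is at most $4H/\beta_d$. For every arrival sequence we obtain

$$\mathbf E\,\Phi\le\sum_d4H\rho_d/\beta_d\le\gamma\delta M/16,$$

so $\Phi>\gamma M/8$ with probability at most $\delta$. Let $F_g$ be the event that some block of the segment is irregular or has $\Phi>\gamma M/8$. ∎

### 5.4 The Reward

**Lemma 9.** *The ideal allocation has expected reward at least $(1-\varepsilon-O(\delta))\mathrm{OPT}$, even if segment $g$ counts for nothing when $F_g$ occurs.*

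*Proof.* We bound each loss with respect to the reference, using Lemma 3 to sum over the segments.

**Cheap and revoked options.** A block loses at most $DM$ cheap options, of total reward at most $D\delta v_g$. Revocations cost at most $\delta$ times the reward of the substitutes, which is $O(\delta)\mathrm{OPT}$ by (a).

**Bad events.** By Lemma 8 and (∗), the reference and the ideal allocation each earn $O(\delta)v_g$ in expectation in segment $g$ on the event $F_g$.

**High options in near segments.** A group with a high option has mass above $H$. In each near segment that has such groups, choose one maximizing $Mw$, where $w$ is its reward. The segment loses at most $QDMw$.

Take a mass $H$ from each chosen group. The total size is at most $\sum_{g\text{ near}}V_g/\delta^2\le C_1$, each option has size at most $C_1/2$, and the total reward is $\sum Mw/\delta^2$. The second bound of Lemma 3 gives $\sum Mw=O(\delta^2)\mathrm{OPT}$.

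**High options in other segments.** A full order pays for all high options of its round. Suppose that $F_g$ does not occur and that a round has handled a high option but has not filled its order. Let $w$ be the reward of its group.

For an arriving request $r$, let $\mu_r$ be $w'_r/\delta$ plus the reward of its substitute, if it has one. At least $H/2$ requests arrived with an option that is low for this round. Each of them had $w'_r>\delta w$ or supplied a substitute of reward at least $w$. In both cases $w\le\mu_r$.

All high options dropped from this group are together worth at most $DMw$. We cover this amount by billing $2D\delta^2w$ to each of these requests, once per group. An option belongs to at most $Q$ groups, so by (1) request $r$ is billed $O(\delta^2)\mu_r$ in total. By (a), $\mathbf E\sum_r\mu_r=O(\mathrm{OPT}/\delta)$. The expected loss is $O(\delta)\mathrm{OPT}$. ∎

### 5.5 Returning to an Online Policy

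**Proposition 2.** $Z\ge(1-3\varepsilon-O(\delta))\mathrm{OPT}$.

*Proof.* It suffices to give a randomized, history-dependent policy for the compressed model, since backward induction does at least as well. The policy first draws $\lambda=(\lambda_1,\dots,\lambda_D)$.

**The core.** By (c), the policy can follow the ideal allocation in the core. It applies Lemma 4 in the head, which loses at most $2\varepsilon\,\mathrm{OPT}$. In a near or middle segment, it makes the ideal charges as long as the segment is open. If $F_g$ does not occur and there is no drift, Lemma 8 shows that (2) always holds. The event $F_g$ is already accounted for in Lemma 9. By Lemma 6, (a), and (∗), drifts cost $O(\delta)v_g$.

**The far segments.** Condition on $\lambda$, which fixes the far layouts. Given that $r$ arrives, define two probabilities for the ideal allocation:

- $y_r$ is the probability that $r$ is served in the core.
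- $x_r(o,a)$ is the probability that option $o$ of $r$ is charged to account $a$ of a far segment $g$ and $F_g$ does not occur.

Put $x_r(o)=\sum_ax_r(o,a)$, so that $\sum_ox_r(o)\le1-y_r$.

When $r$ arrives and $y_r<1$, the policy draws at most one *proposal* with fresh randomness. It proposes $(o,a)$ with probability $x_r(o,a)$. With an additional probability $y_rx_r(o)/(1-y_r)$, it proposes $o$ for the buffer of its class. These probabilities sum to at most one. The proposal is executed if the ideal allocation does not serve $r$ in the core and the segment is open. Ignoring closures, $o$ is thus served with probability exactly $p_rx_r(o)$, as counted in Lemma 9.

To bound the closures, consider the loads that would result if all proposals were executed. By Lemma 8 and convexity, their expectations have width at most $(1+\gamma/4)MC$ in each block. A far option of $r$ is smaller than any option of $r$ served in the core. By (b), the additional proposals therefore have expected size at most $3Y_g$, and the expected load of the buffer is at most $11Y_g/2$.

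Each of these loads is a sum of independent terms bounded by $C_k$, with mean at most $2V_g$. By Chebyshev's inequality, for $k$ large, none exceeds its mean by $\zeta_g$, except with probability $\delta$. If in addition there is no drift, (2) always holds. The segment thus closes with probability at most $2\delta$.

A closure before period $t$ is independent of the proposal in period $t$, and the proposals of class $g$ have expected total size at most $3V_g$. By (∗), closures cost at most $6\delta v_g$. Lemmas 3 and 9 complete the proof. ∎

*Proof of Theorem 1.* Choose $\delta$ so that the terms $O(\delta)$ in Propositions 1 and 2 are at most $\varepsilon$, and then choose $k$. The algorithm runs in polynomial time and earns at least $(1-5\varepsilon)\mathrm{OPT}$. It cannot earn more than OPT, so

$$(1-4\varepsilon)\mathrm{OPT}\le Z\le(1+\varepsilon)\mathrm{OPT}.$$

The reductions of Section 2.2 transfer both guarantees to the original problems. ∎

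## 6 Cancellations

To model cancellations, [15] introduces the multi-period/multi-knapsack problem. Requests arrive at known times, the capacity of each bin increases at known times, and the capacities must be respected at all times. Theorem 1 does not extend to this deterministic problem.

We use the fact that maximum three-dimensional matching has no PTAS unless P = NP, even when each element lies in at most three triples [9, 3]. Chekuri and Khanna [5] start from the same problem for other variants of the multi-knapsack.

**Theorem 2.** *Unless P = NP, the multi-period/multi-knapsack problem has no PTAS.*

*Proof.* Take $m$ triples on the elements $1,\dots,s$, and let $B=3s+1$. Element $e$ becomes a request of size $B+e$ and reward 1 that arrives at time $e$. Afterwards, $m$ requests of size $3B$ and reward 2 arrive. Each triple has a bin of initial capacity zero. For each element $e$ of the triple, this capacity increases by $B+e$ just before time $e$.

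After $i$ increases, a bin has capacity below $(i+1)B$. It can therefore hold either one request of reward 2 or at most three elements. If it holds three elements, the $i$th of them is at least the $i$th element of its triple. The final capacity then forces equality for all $i$.

Hence a bin earns 3 exactly when it holds its own triple. Every other bin earns at most 2, and it can always earn 2. The optimum is thus $2m+\nu$, where $\nu$ is the size of a maximum matching. A triple meets at most six others, so $m\le7\nu$. A solution within a factor $1-\varepsilon$ of the optimum then contains at least $(1-15\varepsilon)\nu$ disjoint triples. ∎

## 7 Conclusion

This paper showed that, for independent and explicitly given arrivals without cancellations, the best online policy for multi-knapsack reservations can be approximated to any fixed accuracy in polynomial time, with or without overbooking. Bin-dependent rewards [13] and capacities released over time (Theorem 2) both rule out such a scheme under standard complexity assumptions.

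The scheme is not practical, since the exponent of its running time is a tower of exponentials whose height depends on $\varepsilon$. A running time polynomial in $1/\varepsilon$ is impossible unless P = NP, even for two bins and deterministic arrivals [5]. Whether time $f(\varepsilon)\,\mathrm{poly}(N)$ can be achieved is left open.
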